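\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lambdamax}{\lambda_{\max}}

\title{Travel Distance \& Throughput Analysis of a\\ Sub-linear Horizontal Traffic Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the horizontal traffic queue of Motie and Savla. Vehicles enter a ring road at Poisson times and leave after trips of bounded length, and each moves at the $m$-th power of the gap ahead of it. For $m\in(0,1)$, Motie and Savla used a policy that delays entering vehicles to obtain a lower bound on throughput, which diverges as $m\to0^+$ if enough delay is permitted. We give a short proof of a stronger statement: for every $m\in(0,1)$, the throughput is infinite with no delay at all. Precisely, for every arrival rate and every finite initial condition, the road almost surely empties at arbitrarily large times, and the queue length has a geometric tail, uniformly in time. The proof uses one deterministic estimate on the distance that a vehicle covers, a union bound, and the Borel--Cantelli lemma.
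\end{abstract}

\section{Introduction}
We study the horizontal traffic queue (HTQ) introduced by Motie and Savla~\cite{MS}. Vehicles join a circular road of length $L$ at rate $\lambda$, and each leaves once it has completed a random trip of length at most $R$. A vehicle at distance $y$ behind the next one moves at speed $y^m$. The throughput is the supremum of the arrival rates at which the queue is stable, meaning that it keeps returning to the empty state. It measures how a car-following rule, here indexed by $m>0$, limits the traffic that a road can carry.

In the linear case, $m=1$, the speeds add up to $L$, and the throughput follows from the law of large numbers. The main result of \cite{MS}, Theorem~4 there, concerns the sub-linear case $m\in(0,1)$. It assumes that the entry locations have a bounded density, and allows vehicles to be held off the road for an average time $\eta$. It gives a finite lower bound on the throughput, which tends to infinity as $m\to0^+$ when $\eta>2R$. The proof divides the road into cells, releases batches from odd and even cells in turn, bounds the time between batches, compares each cell with an M/D/1 queue, and tunes the cell length. A separate workload argument covers small $\eta$. The simulations in \cite{MS} suggest that the throughput is infinite for every $m\in(0,1)$ even without control, and this is left open there.

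We show that this stronger statement has a simpler proof. The purpose of the batch policy is to keep every gap large, so that every vehicle is fast at every instant. It is enough, however, for vehicles to be fast on average, and this needs no control. If at most $M$ vehicles use the road during some time interval, then none of them loses more than one lap against the speed $(L/M)^m$ of $M$ equally spaced vehicles. A queue of length $n$ is therefore cleared in a time of order $n^m$, unless another $n$ vehicles arrive first, which takes a time of order $n$. For $m<1$ and large $n$, clearing wins.

Our estimate draws on familiar ideas. First-order car-following dynamics preserve order and obey maximum principles; see \cite{DR} and the appendix of \cite{MS}. The quantity that we track is a minimum, over the vehicles ahead, of position minus a multiple of rank. Minima of this kind are standard in the variational theory of traffic flow~\cite{Daganzo}, and min-plus methods give travel time bounds for a cell model of a ring road in \cite{FHL}. What we use in addition is that an arrival, wherever it occurs, lowers this minimum by at most one spacing. Tracing a long queue back to an earlier burst of arrivals is classical in queueing theory~\cite{Loynes}.

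Later work on the throughput of ring roads includes ramp metering under safety constraints~\cite{PSI}. Queueing models of traffic are also the subject of the dissertation~\cite{Motie}, whose full text we have not consulted. We know of no proof of \cite[Theorem~4]{MS} other than the original one, and of no earlier proof that the uncontrolled throughput is infinite.

In summary, our contribution is Lemma~\ref{lem:distance} and Theorem~\ref{thm:main}. They prove \cite[Theorem~4]{MS} in full, replace its bound by $+\infty$, and remove both the control policy and the density assumption. They use no result of \cite{MS}. To place them among the other regimes, we also recall the linear case, and give a short derivation of the super-linear bound \cite[Theorem~5]{MS} for those $\eta$ that the delay estimate behind it can meet. We do not revisit the finite-horizon estimates of \cite{MS}.

Section~\ref{sec:setup} describes the model and the result to be proved. Section~\ref{sec:distance} contains the estimate on travel distance, and Section~\ref{sec:throughput} applies it to throughput. Section~\ref{sec:conclusions} concludes.

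\subsection*{Notations}
We write $N(t)$ for the number of vehicles in the system at time $t$, and $A(s,t]$ for the number of arrivals in $(s,t]$. Sample paths are right-continuous. There are no arrivals at times $t\le0$, and we put $N(t)=0$ for $t<0$. Superscripts $-$ and $+$ denote values just before and just after an arrival or a departure.

\section{The Horizontal Traffic Queue Model}
\label{sec:setup}
The road is a circle of length $L>0$. Arrival times form a Poisson process of rate $\lambda>0$. Entry locations are i.i.d.\ with an arbitrary law $\varphi$ on $[0,\ell]$, where $\ell\le L$. Trip lengths are i.i.d.\ with a law $\psi$ on $[0,R]$, $R<\infty$, of mean $\bar\psi>0$. These three sequences are independent. The initial condition consists of $n_0<\infty$ vehicles at arbitrary locations, each with at most $R$ left to travel.

\subsection{Motion between jumps}
Arrivals and departures are called \emph{jumps}. When $N\ge1$ vehicles are on the road, we unroll the circle and list their positions in the direction of travel as a non-decreasing sequence $(x_j)_{j\in\mathbb Z}$. Between jumps,
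\begin{equation}
\label{eq:dynamics}
\dot x_j=(x_{j+1}-x_j)^m,\qquad x_{j+N}=x_j+L .
\end{equation}
The $N$ gaps thus add up to $L$, and a lone vehicle has speed $L^m$. Gaps may be zero. Our arguments apply to every solution of \eqref{eq:dynamics}, so the question of uniqueness plays no role.

\subsection{Changes at jumps}
An arriving vehicle is inserted into the cyclic order at its entry location, with ties broken in any way. A vehicle is deleted at the moment it completes its trip. Neither event moves any other vehicle. Simultaneous jumps are processed one at a time. Almost surely, every bounded time interval contains finitely many jumps.

\subsection{Problem statement}
A \emph{release policy} may hold arriving vehicles off the road for a while; held vehicles count towards $N(t)$. Its \emph{perturbation} is the long-run average holding time per vehicle. The uncontrolled HTQ has perturbation zero.

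\begin{definition}[Throughput]
\label{def:throughput}
For $\delta\in[0,1)$ and $\eta\ge0$, the throughput $\lambdamax(\delta,\eta)$ is the supremum of the rates $\lambda$ for which, under some policy with perturbation at most $\eta$,
\[
\Pr\big(N(t)=0\text{ for arbitrarily large }t\big)\ge1-\delta .
\]
\end{definition}

\begin{remark}
The definition in \cite{MS} asks for a bounded queue length, and needs interpretation. As printed, it requires $N(t)<\infty$ for all $t$, which holds for every $\lambda$ because $N(t)\le n_0+A(0,t]$. The condition $\sup_tN(t)<\infty$ fails for every $\lambda>0$, because speeds are at most $L^m$ and arrivals come in arbitrarily large bursts. The stability proofs in \cite{MS} show that the relevant queues return to zero, and Definition~\ref{def:throughput} follows them. Theorem~\ref{thm:main} also covers the readings in which $N(t)$ must be bounded in probability, or in mean, uniformly in $t$.
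\end{remark}

The result to be proved, \cite[Theorem~4]{MS}, is as follows. Let $m\in(0,1)$ and $\eta\ge0$, and let $\varphi$ have a density bounded by $F$. Then
\begin{equation}
\label{eq:MS}
\lambdamax(0,\eta)\ge\max\{L^m/\bar\psi,\ \lambda_\eta\},
\end{equation}
where $\lambda_\eta\geq 0$ solves
\[
R\,(2R\lambda_\eta F)^{\frac m{1-m}}\left(\frac{2}{m^{\frac m{1-m}}}+\frac{m}{m^{\frac m{1-m}}-m^{\frac1{1-m}}}\right)=\eta .
\]
Moreover, if $\eta>2R$, then $\lambdamax(0,\eta)\to\infty$ as $m\to0^+$.

\section{A Travel Distance Property of the Horizontal Traffic Queue}
\label{sec:distance}
The following lemma concerns the uncontrolled HTQ. It is deterministic, and holds for every $m>0$.

\begin{lemma}[Loss of at Most One Lap]
\label{lem:distance}
Let $s\ge0$ and $T,M>0$, and suppose that $N(s)+A(s,s+T]\le M$. Then a vehicle that is on the road throughout $[s,s+T]$ covers a distance of at least $(L/M)^m\,T-L$ during that interval. In particular,
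\begin{equation}
\label{eq:clear}
(L/M)^m\,T\ge L+R\quad\Longrightarrow\quad N(s+T)\le A(s,s+T].
\end{equation}
\end{lemma}

\begin{proof}
Give the vehicle the index $0$ throughout, with $x_0(t)$ continuous, and renumber the others at each jump. Put $\Delta=L/M$, and for $t\in[s,s+T]$ let
\[
z(t):=\min_{j\ge0}\big(x_j(t)-j\Delta\big)=\min_{0\le j<N(t)}\big(x_j(t)-j\Delta\big).
\]
The two minima agree because replacing $j$ by $j+N(t)$ adds $L-N(t)\Delta\ge0$. We follow $z$ through the three ways in which it can change.

\emph{Between jumps}, $z$ is a minimum of finitely many $C^1$ functions. It is therefore Lipschitz, and its right derivative equals $\dot x_j$ for some minimizing index $j$. Comparing $j$ with $j+1$ in the first minimum gives $x_{j+1}-x_j\ge\Delta$. By \eqref{eq:dynamics}, $z$ increases at rate at least $\Delta^m$.

\emph{At a departure}, $x_j^+\ge x_j^-$ for all $j\ge0$, so $z^+\ge z^-$.

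\emph{At an arrival}, one point is inserted between $x_0$ and $x_0+L$. Hence $x_0^+=x_0^-$ and $x_j^+\ge x_{j-1}^-$ for $1\le j<N^+$, and the second minimum gives $z^+\ge z^--\Delta$.

Since $z(s)\ge x_0(s)-N(s)\Delta$, adding up these changes yields
\[
x_0(s+T)\ \ge\ z(s+T)\ \ge\ x_0(s)+\Delta^mT-\big(N(s)+A(s,s+T]\big)\Delta\ \ge\ x_0(s)+\Delta^mT-L .
\]
This is the first claim. A vehicle that is still on the road has covered less than $R$. So if $\Delta^mT\ge L+R$, then every vehicle present at time $s+T$ arrived after time $s$, which is \eqref{eq:clear}.
\end{proof}

\section{Throughput Analysis}
\label{sec:throughput}
The three cases below are independent of one another. The main result is in Section~\ref{sec:sub}.

\subsection{Linear Case: $m=1$}
For comparison, we recall \cite[Theorem~1]{MS} together with its workload argument.

\begin{proposition}
\label{prop:linear}
If $m=1$, then $\lambdamax(\delta,\eta)=L/\bar\psi$ for all $\delta\in[0,1)$ and $\eta\ge0$.
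\end{proposition}

\begin{proof}
Let $w(t)\le RN(t)$ be the total distance that the vehicles in the system have yet to travel. It drains at rate $L$ whenever the road is occupied. By the strong law, the arrivals up to time $t$ add $\lambda\bar\psi t+o(t)$ to it, almost surely. If $\lambda\bar\psi>L$, then $w(t)\to\infty$, and so $N(t)\to\infty$, under any policy. If $\lambda\bar\psi<L$, the uncontrolled road cannot stay occupied from some time on, since $w$ would become negative.
\end{proof}

\subsection{Sub-linear Case: $m<1$}
\label{sec:sub}

\begin{theorem}
\label{thm:main}
Let $m\in(0,1)$. For any $L$, $\lambda$, $\varphi$, $\psi$ and initial condition as in Section~\ref{sec:setup}, the uncontrolled HTQ satisfies
\begin{equation}
\label{eq:tail}
\Pr\big(N(t)\ge n\big)\le6\cdot2^{n_0}\,(5/6)^n
\end{equation}
for all $t\ge0$ and all integers
\[
n\ge n_*:=\tfrac12\big(4\lambda(L+R)/L^m\big)^{\frac1{1-m}} ,
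\]
and it is almost surely empty at arbitrarily large times. Consequently, $\lambdamax(\delta,\eta)=+\infty$ for all $\delta\in[0,1)$ and $\eta\ge0$. In particular, \eqref{eq:MS} and the limit statement following it hold.
\end{theorem}

\begin{proof}
For an integer $n\ge n_*$, put $T_n:=n/(2\lambda)$. The condition $n\ge n_*$ says exactly that $(L/2n)^m\,T_n\ge L+R$. Lemma~\ref{lem:distance} with $M=2n$ therefore gives, for every $s\ge0$,
\begin{equation}
\label{eq:step}
N(s)\le n\ \text{ and }\ A(s,s+T_n]\le n\quad\Longrightarrow\quad N(s+T_n)\le A(s,s+T_n].
\end{equation}

\emph{The tail bound.} Fix $t$ and write $A=A(t-T_n,t]$. This is a Poisson variable of mean at most $n/2$, so $E[2^A]\le e^{n/2}\le(5/3)^n$. By Markov's inequality,
\[
\Pr(n_0+A\ge n)\le2^{n_0}(5/6)^n .
\]
Suppose that $N(t)\ge n$ although $n_0+A<n$. Then $t>T_n$, since otherwise $N(t)\le n_0+A$. Also $N(t)>A$, so \eqref{eq:step} forces $N(t-T_n)\ge n+1$. Hence
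\[
\Pr\big(N(t)\ge n\big)\le2^{n_0}(5/6)^n+\Pr\big(N(t-T_n)\ge n+1\big).
\]
Apply this inequality repeatedly to its own last term. After finitely many steps the time is negative and that term is zero. Since $\sum_{k\ge n}(5/6)^k=6\,(5/6)^n$, we obtain \eqref{eq:tail}.

\emph{Return to the empty state.} Fix $n\ge n_*$, write $N_j=N(jT_n)$, and let $\mathcal F_j$ be the history up to time $jT_n$. By \eqref{eq:step}, if $N_j\le n$ and no vehicle arrives during the next $T_n$ units of time, then $N_{j+1}=0$. Thus
\[
\Pr(N_{j+1}=0\mid\mathcal F_j)\ge e^{-n/2}\quad\text{on }\{N_j\le n\}.
\]
L\'evy's form of the Borel--Cantelli lemma \cite[Section~12.15]{Williams} states that events $E_j\in\mathcal F_j$ occur infinitely often (i.o.) almost surely on the event $\{\sum_j\Pr(E_{j+1}\mid\mathcal F_j)=\infty\}$. Together with \eqref{eq:tail}, it gives
\[
\Pr\big(N(t)=0\text{ for arbitrarily large }t\big)\ge\Pr(N_j\le n\text{ i.o.})\ge\inf_j\Pr(N_j\le n)\ge1-6\cdot2^{n_0}(5/6)^n .
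\]
Letting $n\to\infty$ shows that the left side equals one. Since $\lambda$ was arbitrary and no vehicle was held, $\lambdamax(\delta,\eta)=+\infty$.
\end{proof}

\begin{remark}[Size of the Queue]
Summing \eqref{eq:tail} shows that $K:=\sup_tE[N(t)]\le n_*+30\cdot2^{n_0}$. For fixed values of the other parameters, the order $\lambda^{1/(1-m)}$ as $\lambda\to\infty$ is sharp. Indeed, by concavity the speeds add up to at most $L^mN(t)^{1-m}$, whose mean is at most $L^mK^{1-m}$. All the distance brought in by time $t$ has been covered or remains to be covered, so $\lambda\bar\psi t\le L^mK^{1-m}t+RK$. Letting $t\to\infty$ gives $K\ge(\lambda\bar\psi/L^m)^{1/(1-m)}$.
\end{remark}

\subsection{Super-linear Case: $m>1$}
For $m>1$, batches can be replaced by single vehicles.

\begin{proposition}
\label{prop:super}
Let $m>1$, $\eta>0$ and $b:=R/L^m$. Then
\[
\lambdamax(0,\eta)\ge\frac{2\eta}{b\,(b+2\eta)} .
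\]
\end{proposition}

\begin{proof}
Hold all arriving vehicles, and release the one that has waited longest whenever the road is empty. The initial vehicles leave in finite time, by Lemma~\ref{lem:distance} applied with no arrivals. From then on, the system is a first-come first-served M/G/1 queue whose service time $S$ is a trip length divided by $L^m$, so that $S\le b$. When $\lambda E[S]<1$, such a queue almost surely empties at arbitrarily large times, and its average waiting time is $\lambda E[S^2]/(2(1-\lambda E[S]))$ by the Pollaczek--Khinchine formula~\cite{Kleinrock}. It therefore suffices that
\begin{equation}
\label{eq:PK}
\lambda b<1\qquad\text{and}\qquad\frac b2\cdot\frac{\lambda b}{1-\lambda b}\le\eta ,
\end{equation}
which is equivalent to $\lambda\le2\eta/(b(b+2\eta))$.
\end{proof}

\begin{remark}[Comparison with Batch Release]
Let $\varphi$ have a density bounded by $F$, and put $B=R/(\ell/2)^m$ and $\rho=\lambda BF\ell$. For $\eta\ge2B$, the bound of \cite[Theorem~5]{MS} is the rate $\lambda$, with $0\le\rho<1$, at which the delay estimate $2B+B\rho/(1-\rho)$ equals $\eta$. Since $B\ge b$ and $F\ell\ge1$, we have $\lambda b\le\rho$, so this rate satisfies \eqref{eq:PK}. Proposition~\ref{prop:super} thus contains that bound. For $\eta<2B$, the delay estimate exceeds $\eta$ for all $\rho\in[0,1)$. We make no claim about the default value that \cite{MS} assigns to its bound when the equation has no solution.
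\end{remark}

\section{Conclusions}
\label{sec:conclusions}
With Poisson arrivals and bounded trips, the uncontrolled horizontal traffic queue is stable at every arrival rate when $m\in(0,1)$. This contains the sub-linear throughput theorem of Motie and Savla. Together with Proposition~\ref{prop:linear}, it confirms the drop from infinite to finite throughput at $m=1$ seen in their simulations. The dynamics enter the proof only through Lemma~\ref{lem:distance}, whose argument needs only that speed increases with the gap. It would be interesting to find a similar estimate for second-order car-following models, and to determine the uncontrolled throughput for $m>1$.

\end{document}
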